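# Independent error bounds for distributed stochastic MPC: a threshold set by the noise tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic MPC schemes replace the dense error covariance of a network by a block diagonal bound. This paper asks when the same can be done for the whole distribution. We seek a unimodal random vector of finite variance with independent blocks that bounds the error on every symmetric convex set and is invariant under the dynamics. We consider linear error dynamics driven by independent, central convex unimodal noise of finite variance, whose tails are of order $e^{-t^p}$ and reach every local error direction. Here $1\le p\le2$, with heavier tails counted as $p=1$ and lighter tails as $p=2$. Let $\rho_p$ be the best contraction rate of the dynamics in an $\ell^p$ sum of local norms. We prove that a bound exists if $\rho_p<1$ and does not exist if $\rho_p>1$. For Gaussian noise the threshold is that of the block diagonal Lyapunov inequality. For Laplace or Student noise it is that of a worst-case design with Cartesian products of sets. For tails that are exponential or lighter, we also construct bounds independent of the network size, given bounded degrees and block sizes and uniform $\ell^p$ and quadratic contraction. An example shows that the obstruction occurs even when all errors are uncorrelated.

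## I. Introduction

Stochastic Model Predictive Control (MPC) commonly enforces chance constraints by tightening them with probabilistic reachable sets (PRS) of an error system [1]. In a network, the dynamic coupling makes the local errors dependent, and their joint distribution is too large an object for a distributed design.

Mark and Liu [2] address this for output feedback with central convex unimodal (CCU) noise. They propagate a block diagonal covariance bound, attach a CCU distribution to each block, and combine blocks by convolution, as one would for independent errors. For Gaussian noise, a valid covariance bound justifies this, because a larger covariance gives every symmetric convex set a smaller probability. For other CCU distributions it does not. This raises the following question.

*When can the error of a network be bounded by independent local errors, in a way that is preserved from one time step to the next?*

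Such a bound certifies symmetric convex PRS at every probability level, including sets that couple subsystems, from one distribution per subsystem.

### Related work

The recursions in [3], [4] obtain block diagonal covariance bounds by inflating the local dynamics. Variance proxies for sub-Gaussian noise are propagated in [5]. These methods bound moments or moment generating functions. We compare the probabilities themselves, in the peakedness order studied by Kanter [6].

The closest results in probability concern the convex order. A sub-Gaussian vector is dominated by a universal multiple of a Gaussian vector [7], and a comparison with a product distribution holds for weighted Orlicz balls [8]. These results lose a constant factor. A recursion would lose it at every step, so they do not locate a threshold.

For scalar subsystems, the rates $\rho_p$ are known from boundary control of hyperbolic systems [9], and their monotonicity in $p$ is proved in [10]. The rate $\rho_1$ is a graph version of the 1-radius [11].

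### Contribution

We determine the threshold for an invariant independent bound under a two-sided tail assumption, leaving only the case $\rho_p=1$ undecided. We also find the optimal exponential growth rate of time-varying bounds, and give an explicit bound whose parameters do not depend on the number of subsystems. To the best of our knowledge, this link between noise tails and separable Lyapunov functions is new.

### Outline

Section II states the problem. Section III develops the tools and ends with the two theorems. Section IV gives an example and Section V concludes. The theorems are proved in the appendix.

## II. Preliminaries

### A. Notations

Let $\mathcal M=\{1,\dots,M\}$. The Euclidean norm and its operator norm are $|\cdot|$, and matrix inequalities are in the semidefinite sense. The letter $g$ denotes a standard normal vector. When distributions are compared, the summands of a sum are independent.

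A distribution is CCU if it is a mixture of uniform distributions on symmetric compact convex sets of any dimension. This class contains the symmetric log-concave distributions. It is closed under products, linear maps, convolutions and weak limits [6], [12].

We write $X\preceq Y$ if
$$\Pr(X\in\mathcal R)\ge\Pr(Y\in\mathcal R)$$
for every closed symmetric convex set $\mathcal R$.

### B. Problem description

Consider the network $x^+=Ax+Bu+w$, $y=Cx+d$ of [2]. It has a Luenberger estimate $\hat x$ with block diagonal gain $L$, a nominal state $z^+=Az+Bv$, and the input $u=v+K(\hat x-z)$. If $x(0)=\hat x(0)=z(0)$, the error $\xi=(x-\hat x,\ \hat x-z)$ satisfies
$$\xi(k+1)=\Psi\xi(k)+\eta(k),\qquad \xi(0)=0,\tag{1}$$
where
$$\Psi=\begin{bmatrix}A-LC&0\\LC&A+BK\end{bmatrix},\qquad \eta=\begin{bmatrix}w-Ld\\Ld\end{bmatrix}.\tag{2}$$

We group the coordinates by subsystem, so that $\xi_i\in\mathbb R^{n_i}$ and $\Psi$ has blocks $\Psi_{ij}$. The results hold for any system (1), whether or not it has the form (2). Throughout, the $\eta_i(k)$ are CCU with finite variance, independent over $i$ and $k$, and identically distributed in $k$.

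**Definition 1.** An *independent tube* is a sequence $X(k)$, $k\ge0$, of random vectors, each with independent CCU blocks of finite variance, such that
$$\Psi X(k)+\eta\preceq X(k+1).$$
A constant tube, $\Psi X+\eta\preceq X$, is an *invariant independent bound*.

**Assumption 1 (Tail exponent).** There is $p\in[1,2]$ with the following properties.

(a) If $p>1$, then for every $q\in(0,p)$ we have $\Pr(|\eta|>t)\le e^{-t^q}$ for all large $t$.

(b) For some $k_0$, every $\xi_i(k_0)$ has positive definite covariance. If $p<2$, then in addition, for every $q>p$ and all large $t$,
$$\min_i\inf_{|\theta|=1}\Pr\big(|\theta^\top\xi_i(k_0)|>t\big)\ge e^{-t^q}.$$

**Remark 1.** Suppose that the entries of $w$ and $d$ are independent scaled copies of one distribution, and that the covariances in (b) are positive definite. Then Assumption 1 holds with

- $p=2$ for Gaussian or uniform noise;
- $p=\min\{2,\max\{1,\alpha\}\}$ for a density proportional to $e^{-|t|^\alpha}$;
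- $p=1$ for Laplace, logistic, or finite-variance Student noise.

Indeed, $\theta^\top\xi_i(k_0)$ is a finite combination of noise entries whose largest coefficient is bounded below uniformly in $\theta$. Lemma 1(b) below then gives the lower tail bound.

## III. Distributed propagation of error distributions

### A. Comparison of distributions

**Lemma 1.**

(a) If $X\preceq Y$, then $HX\preceq HY$ for every matrix $H$, and $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every continuous, even, quasiconvex $f\ge0$. The order is preserved under weak limits.

(b) Let $V$ be CCU and let $\mathcal R$ be closed, symmetric and convex. Then $x\mapsto\Pr(x+V\in\mathcal R)$ is a mixture of indicators of closed symmetric convex sets. Consequently, $X\preceq Y$ implies $X+V\preceq Y+V$. In particular, $V\preceq V+Y$ for every $Y$, and sums of CCU vectors can be compared term by term.

(c) Let $V$ be CCU with $\mathbb E|V|^2\le r^2$, $r>0$. If the closed symmetric convex set $\mathcal R$ does not contain the ball of radius $r$, then $\Pr(V\in\mathcal R)\ge\Pr(2rg\in\mathcal R)$. In particular, $|V|\le r$ implies $V\preceq2rg$.

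*Proof.* Parts (a) and (b) are standard [6]. For (a), use preimages, sublevel sets, and the portmanteau theorem on closed neighborhoods of $\mathcal R$. For (b), it suffices to take $V$ uniform on a convex set. The function is then even, upper semicontinuous and, by Prékopa's theorem, log-concave. Decompose it into its superlevel sets.

For (c), let $r=1$ and let $\gamma$ be the law of $g$. By (b), the symmetry of $\mathcal R$ and Jensen's inequality,
$$\Pr(V\in\mathcal R)\ge\mathbb E\gamma(\mathcal R-V)\ge\mathbb Ee^{-|V|^2/2}\,\gamma(\mathcal R)\ge e^{-1/2}\gamma(\mathcal R).$$
The set $\mathcal R$ lies in a slab of half-width one. Hence $\gamma(\mathcal R)=\Pr(|g_1|\le a)\ge0.68a$ for some $a\in[0,1]$. The S-inequality [13] states that then $\gamma(t\mathcal R)\le\Pr(|g_1|\le ta)$ for $0<t\le1$. Therefore $\gamma(\mathcal R/2)\le0.4a\le e^{-1/2}\gamma(\mathcal R)$. ∎

By induction, every independent tube satisfies $\xi(k)\preceq X(k)$. For an invariant bound $X$, every closed symmetric convex set with $\Pr(X\in\mathcal R)\ge1-\varepsilon$ is thus a PRS of level $1-\varepsilon$.

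**Remark 2.** Equation (1) is the closed-loop error when the nominal state is carried over between time steps, as in indirect feedback MPC [14]. We make no claim about resetting the nominal state to the estimate.

A Gaussian remainder can be absorbed as follows.

**Lemma 2.** Let $Y$ have independent CCU blocks of finite variance, with $\Psi Y+\eta\preceq Y+\tau g$. Let $S>0$ be block diagonal with $\sigma^2(S-\Psi S\Psi^\top)\ge\tau^2I$, and let $G\sim\mathcal N(0,S)$. Then $Y+\sigma G$ is an invariant independent bound.

*Proof.* By Lemma 1(b),
$$\Psi Y+\eta+\sigma\Psi G\preceq Y+\tau g+\sigma\Psi G\preceq Y+\sigma G.\qquad∎$$

### B. Separable contraction rates

For local norms $\|\cdot\|_i$ on $\mathbb R^{n_i}$, put $\|x\|_{(p)}=(\sum_i\|x_i\|_i^p)^{1/p}$.

**Definition 2.** The rate $\rho_p(\Psi)$ is the infimum, over all choices of local norms, of the operator norm of $\Psi$ with respect to $\|\cdot\|_{(p)}$.

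The next lemma obtains a bound on this rate from a separable Lyapunov function that need not be homogeneous. Using stable vectors to pass between exponents goes back to Marcinkiewicz and Zygmund [15].

**Lemma 3.** Let $1\le s<q\le2$ and $\Phi(x)=\sum_i\Phi_i(x_i)$, where each $\Phi_i$ is even, convex, zero at the origin, and tends to infinity at infinity. If $\Phi(\Psi x)\le\Phi(x)\le c(1+|x|^s)$ for all $x$, then $\rho_q(\Psi)\le1$.

*Proof.* Suppose $\rho_q(\Psi)>\lambda>1$. Consider the convex cone of functions $F=\sum_iF_i(x_i)$ with each $F_i$ continuous, even, $q$-homogeneous and positive off the origin.

No such $F$ satisfies $F\circ\Psi\le\lambda^qF$. Otherwise its convex envelope would satisfy the same inequality. That envelope is the sum of the envelopes of the $F_i$, which are $q$-th powers of norms, so we would have $\rho_q\le\lambda$.

On the unit sphere, the functions $\lambda^qF-F\circ\Psi$ therefore avoid the open cone of strictly positive continuous functions. By separation, there is a probability measure $m$ on the sphere against which all of them have nonpositive integral. Letting all terms of $F$ but one tend to zero shows that
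$$F_i\mapsto\int\big[F_i((\Psi x)_i)-\lambda^qF_i(x_i)\big]\,dm(x)$$
is a positive functional on the even continuous functions on the unit sphere of $\mathbb R^{n_i}$, extended $q$-homogeneously. Let the finite measure $m_i$ represent it. Then, for all $\theta$,
$$\int|\theta^\top(\Psi x)_i|^q\,dm=\lambda^q\int|\theta^\top x_i|^q\,dm+\int|\theta^\top u|^q\,dm_i(u).\tag{3}$$

Let $Y$ be the symmetric $q$-stable vector with characteristic function $\exp(-\int|\theta^\top x|^qdm)$. By (3), $(\Psi Y)_i$ has the law of $\lambda Y_i$ plus an independent symmetric vector. Convexity gives
$$\mathbb E\Phi(Y)\ge\mathbb E\Phi(\Psi Y)\ge\mathbb E\Phi(\lambda Y)\ge\lambda\,\mathbb E\Phi(Y).$$
But $0<\mathbb E\Phi(Y)<\infty$, because $Y$ is unbounded and has a finite moment of order $s<q$. This is a contradiction. ∎

**Lemma 4.**

(a) The rate $\rho_p$ is continuous and nonincreasing in $p\in[1,2]$.

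(b) We have $\rho_2(\Psi)<1$ if and only if
$$\Psi S\Psi^\top<S\quad\text{for some block diagonal }S>0.\tag{4}$$

(c) Let $a_k=\sum|\Psi_{i_ki_{k-1}}\cdots\Psi_{i_1i_0}|$, summed over all $i_0,\dots,i_k$. Then $\rho_1(\Psi)=\lim a_k^{1/k}$. Moreover, $\rho_1(\Psi)<1$ if and only if $\Psi$ maps some Cartesian product of local symmetric convex bodies into its interior. If $\rho_1(\Psi)>0$, there are seminorms $N_i$, not all zero, with
$$\sum_iN_i(\Psi_{ij}x)=\rho_1(\Psi)N_j(x)\quad\text{for all }j,x.\tag{5}$$

(d) Let $\mathcal E=\prod_i\mathcal E_i$ be a $\Psi$-invariant product of subspaces and let $\mathcal U=\mathcal E^\perp$. Let $\Psi_{\mathcal E}$ and $\Psi_{\mathcal U}$ be the diagonal blocks of $\Psi$ in this splitting. Then $\rho_p(\Psi)=\max\{\rho_p(\Psi_{\mathcal E}),\rho_p(\Psi_{\mathcal U})\}$.

*Proof.* (a) For $p<q$ we have $\|x\|_{(q)}\le\|x\|_{(p)}\le M^{1/p-1/q}\|x\|_{(q)}$, which gives continuity. For monotonicity, apply Lemma 3 to $\Psi/\lambda$, where $\lambda>\rho_p$, with a suitable $\Phi=\|\cdot\|_{(p)}^p$.

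(b) With $P=S^{-1}$, inequality (4) reads $\Psi^\top P\Psi<P$, which gives $\rho_2<1$. If no such $P$ exists, separation gives a nonzero $Z\ge0$ with $[\Psi Z\Psi^\top]_{ii}\ge Z_{ii}$ for all $i$. For $Y\sim\mathcal N(0,Z)$ and any local norms, $\mathbb E\|\Psi Y\|_{(2)}^2\ge\mathbb E\|Y\|_{(2)}^2>0$. Hence $\rho_2\ge1$.

(c) Define $(\mathcal TN)_j(x)=\sum_iN_i(\Psi_{ij}x)$. Local norms $N$ give an operator norm of at most $\lambda$ for $p=1$ exactly when $\mathcal TN\le\lambda N$. The sequence $a_k$ is submultiplicative, so $a=\lim a_k^{1/k}$ exists and $a_k\ge a^k$. Let $N^0$ consist of the Euclidean norms. The sum of $(\mathcal T^kN^0)_j(e_l)$ over all $j$ and all coordinate vectors $e_l$ lies between $a_k$ and $a_k\max_in_i$.

Thus $\mathcal TN\le\lambda N$ implies $a\le\lambda$. Conversely, for $\lambda>a$ the norms $N^\lambda=\sum_{k\ge0}\lambda^{-k}\mathcal T^kN^0$ satisfy $\mathcal TN^\lambda=\lambda(N^\lambda-N^0)$. Hence $\rho_1=a$. As $\lambda\downarrow a>0$, the maximum of $N^\lambda$ on the unit spheres diverges. Dividing by it and applying the Arzelà–Ascoli theorem gives (5).

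Finally, $a_k$ is unchanged when $\Psi$ is transposed. The dual of an $\ell^1$ sum of norms is an $\ell^\infty$ sum, whose unit ball is a Cartesian product. This gives the statement on convex bodies.

(d) Restricted and quotient norms give "$\ge$". For "$\le$", combine local norms on the two parts as $(\epsilon^p\|x_i^{\mathcal E}\|^p+\|x_i^{\mathcal U}\|^p)^{1/p}$. The off-diagonal block then has norm $O(\epsilon)$. ∎

**Remark 3.** The full matrix inequality (4) is needed even for covariances. The local inequalities of [2] impose only the diagonal blocks of the Lyapunov inequality, which does not give an upper bound in general. For two scalar subsystems with all $\Psi_{ij}=0.49$ and unit noise variances, the diagonal equations give the variance $1.92$. The true stationary variance is $13.13$.

### C. Bounds independent of the network size

The construction groups large disturbances into clusters. It then plants the effect of each cluster inside a product distribution, without changing that distribution.

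Let $\nu=\bigotimes_i\nu_i$ be a probability measure. Consider a countable set of *clusters* $\pi$. Each has a nonempty support $O_\pi\subseteq\mathcal M$, a weight $\beta_\pi\ge0$, and a probability density $f_\pi$ with respect to $\bigotimes_{i\in O_\pi}\nu_i$, bounded by a constant $\bar f_\pi$. A family of clusters is *compatible* if their supports are pairwise disjoint.

**Lemma 5.** Suppose that
$$\sum_{\pi:\,i\in O_\pi}2^{|O_\pi|}\beta_\pi\bar f_\pi\le1\quad\text{for all }i.\tag{6}$$
Let $\Pi$ be a random compatible family, with probabilities proportional to $\prod_{\pi\in\Pi}\beta_\pi$. Then $Y\sim\nu$ can be coupled with $\Pi$ so that the following holds. Given $\Pi$, the vectors $Y_{O_\pi}$, $\pi\in\Pi$, have the densities $f_\pi$, are mutually independent, and are jointly independent of the remaining blocks.

*Proof.* For $W\subseteq\mathcal M$, let $Z_W(\zeta)$ be the sum of $\prod_\pi\zeta_\pi$ over compatible families supported in $W$, including the empty family. Put $\zeta_\pi(y)=\beta_\pi(1-f_\pi(y))$. Since $\bar f_\pi\ge1$, we have $|\zeta_\pi|\le\beta_\pi\bar f_\pi$.

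We show that $Z_W(\zeta)\ge\frac12Z_{W\setminus i}(\zeta)>0$ for $i\in W$, by the classical induction on $|W|$ for polymer models [16], [17]. The induction hypothesis gives $0<Z_{W\setminus O_\pi}\le2^{|O_\pi|-1}Z_{W\setminus i}$ whenever $i\in O_\pi\subseteq W$. By (6),
$$Z_W=Z_{W\setminus i}+\sum_{\pi:\,i\in O_\pi\subseteq W}\zeta_\pi Z_{W\setminus O_\pi}\ge\tfrac12Z_{W\setminus i}.$$

The function $Z_W(\zeta(y))$ depends only on $y_W$. The term of every nonempty family has $\nu$-integral zero, so this function is a probability density.

Let $W(\mathcal P)$ be the set of subsystems not covered by the family $\mathcal P$. Expanding $\beta_\pi=\beta_\pi f_\pi+\zeta_\pi$ in $Z_{\mathcal M}(\beta)$ gives
$$1=\sum_{\mathcal P}\frac{\prod_{\pi\in\mathcal P}\beta_\pi}{Z_{\mathcal M}(\beta)}\Big(\prod_{\pi\in\mathcal P}f_\pi(y)\Big)Z_{W(\mathcal P)}(\zeta(y)).$$
All sums converge absolutely by (6). Multiplying by $\nu(dy)$ gives the coupling. ∎

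**Assumption 2 (Uniform network data).** There are $p\in[1,2]$, $\lambda\in(0,1)$, $\kappa\ge1$, $b>0$ and integers $\Delta,\bar n$ such that:

- $n_i\le\bar n$, and each block row and block column of $\Psi$ has at most $\Delta-1$ nonzero off-diagonal blocks;
- there are local norms with $\kappa^{-1}|x|\le\|x\|_i\le\kappa|x|$ and $\|\Psi x\|_{(p)}\le\lambda\|x\|_{(p)}$;
- there is a block diagonal $S$ with $\kappa^{-1}I\le S\le\kappa I$ and $\Psi S\Psi^\top\le\lambda^2S$;
- $\mathbb E\exp(|\eta_i/b|^p)\le2$ for all $i$.

**Theorem 1.** *Let Assumption 2 hold. Let $Y_i$ have density proportional to $\exp(-\|y\|_i^p)$ and let $G_i\sim\mathcal N(0,S_i)$, all independent. There are constants $a,\sigma$, depending only on $(p,\lambda,\kappa,\Delta,\bar n)$, such that*
$$X_i=b\,(aY_i+\sigma G_i),\qquad i\in\mathcal M,$$
*is an invariant independent bound. In particular, $a$ and $\sigma$ do not depend on $M$.*

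### D. Main result

**Theorem 2.** *Let Assumption 1 hold with exponent $p$. An invariant independent bound exists if $\rho_p(\Psi)<1$, and none exists if $\rho_p(\Psi)>1$. Furthermore,*
$$\inf_{\text{independent tubes}}\ \limsup_{k\to\infty}\big(\mathbb E|X(k)|^2\big)^{1/(2k)}=\max\{1,\rho_p(\Psi)\}.\tag{7}$$

Both proofs are given in the appendix.

**Remark 4.** For the output-feedback system (2), Lemma 4(d) gives the separation principle
$$\rho_p(\Psi)=\max\{\rho_p(A-LC),\ \rho_p(A+BK)\}.$$
The observer and the controller can therefore be designed separately, but both need the exponent $p$ of the noise. Above the threshold, a stable system (1) still has bounded PRS. What fails is their propagation by independent local distributions.

## IV. Numerical example

Take $M=2^m$ scalar subsystems, indexed by binary words of length $m\ge1$. Let $\Psi$ apply
$$H=0.6\begin{bmatrix}1&1\\1&-1\end{bmatrix}$$
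to each pair of subsystems whose indices differ only in the first bit, and then shift the bits cyclically. Each row and column has two nonzero entries, and $\Psi^m=H^{\otimes m}$. The noise entries have density proportional to $e^{-|t|^p}$, with $1\le p\le2$.

Since $\Psi\Psi^\top=0.72I$, the covariance of $\xi(k)$ is a multiple of the identity, bounded uniformly in $k$ and $M$. A diagonal covariance description is thus exact.

### Threshold

The inequality $|x+y|^p+|x-y|^p\le2(|x|^p+|y|^p)$ gives $\rho_p\le0.6\cdot2^{1/p}$. Conversely, suppose that $\Psi$ has norm $\lambda$ with respect to $(\sum_ic_i|x_i|^p)^{1/p}$. Testing on the coordinate vectors and summing gives $2\cdot0.6^p\sum_ic_i\le\lambda^p\sum_ic_i$. Hence
$$\rho_p=0.6\cdot2^{1/p},$$
and the critical exponent is $p^*=\ln2/\ln(5/3)\approx1.357$. For $p>p^*$, Theorem 1 applies with $S=I$, $\kappa=\bar n=1$ and $\Delta=3$. One scalar distribution then serves all network sizes.

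### Comparison with bounds that are not invariant

For $p<p^*$, dropping invariance does not restore a size-independent bound in the tail class of the noise. Suppose that $\xi(m+1)\preceq X$, where $X$ has independent entries with $\mathbb E\exp(|X_i/s|^p)<\infty$. We have $\eta_1\Psi^me_1\preceq\xi(m+1)$ and $\|\Psi^me_1\|_p=\rho_p^m$. Lemma 1(a), applied to $\exp(\|x/s\|_p^p)$, gives $\mathbb E\exp(|\rho_p^m\eta_1/s|^p)<\infty$. This forces $s>\rho_p^m=M^{\log_2\rho_p}$.

| Noise | $\rho_p$ | Invariant independent bound | Scale $s$ of an independent bound |
|---|---|---|---|
| $p=2$ (Gaussian) | 0.849 | exists | can be independent of $M$ |
| $p=1.5$ | 0.952 | exists | can be independent of $M$ |
| $p=1.2$ | 1.069 | does not exist | at least $M^{0.096}$ |
| $p=1$ (Laplace) | 1.200 | does not exist | at least $M^{0.263}$ |

*Table I. One network with uncorrelated errors under four noise distributions.*

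## V. Conclusion

Under Assumption 1, the threshold for propagating independent error bounds is $\rho_p(\Psi)=1$, where $p$ is the tail exponent of the noise. The block diagonal Lyapunov inequality is the case $p=2$. For exponential and heavier tails, the threshold is that of contractive product sets. Under the uniform conditions of Assumption 2, a generalized Gaussian vector plus a Gaussian vector gives a bound for every network size.

### Outlook

The case $\rho_p=1$ is left open. The constants in Theorem 1 are not optimized, and practical use would need sharper values. Other open questions are the computation of $\rho_p$ for $1<p<2$ and noise whose tail exponent differs between error directions.

## Appendix

### A. Proof of Theorem 1

By scaling, let $b=1$. Choose $\delta>0$ and $\lambda_2$ with $\lambda_1:=\lambda+2\kappa\delta<\lambda_2<1$. We prove
$$\Psi Y+\delta\eta\preceq Y+\tau g,\tag{8}$$
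with $\tau$ depending only on $(p,\lambda,\kappa,\Delta,\bar n)$. Lemma 2 then gives the theorem, with $a=1/\delta$ and $\sigma^2=\kappa a^2\tau^2/(1-\lambda^2)$.

**Part 1: Heights.** Let $\mathbb B_i$ be the unit ball of $\|\cdot\|_i$. Then $Y_i$ is uniform on $T_i\mathbb B_i$, where $T_i^p$ has the Gamma distribution with shape $1+n_i/p$ and unit scale.

Likewise, $\eta_i$ is uniform on a random symmetric compact convex set $\mathcal K_i$. Let $r_i=\max_{x\in\mathcal K_i}\|x\|_i$, attained at $x^*$. The subset $\frac34x^*+\frac14\mathcal K_i$ has relative volume at least $4^{-\bar n}$, and its points have norm at least $r_i/2$. Hence $\mathbb E\exp((r_i/(2\kappa))^p)\le2\cdot4^{\bar n}$.

Define the independent heights
$$h_i=\big\lceil\max\{T_i,\ r_i/(2\kappa)\}^p\big\rceil .$$
For every $c\in(0,1)$,
$$\mathbb Ee^{ch_i}\le e\big((1-c)^{-1-\bar n}+2\cdot4^{\bar n}\big).\tag{9}$$
Given $h_i$, the pair $(Y_i,\eta_i)$ is CCU, with $\|Y_i\|_i\le h_i^{1/p}$ and $\|\eta_i\|_i\le2\kappa h_i^{1/p}$.

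**Part 2: Clusters.** Let $\bar h$ be a large integer, to be fixed below. Put $O_j=\{j\}\cup\{i:\Psi_{ij}\ne0\}$. Link $j$ and $j'$ if $O_j\cap O_{j'}\ne\emptyset$. This graph has degree at most $\Delta^2$.

A cluster $\pi$ consists of a nonempty connected set $J$ and integers $\ell_j>\bar h$, $j\in J$. Set
$$O_\pi=\bigcup_{j\in J}O_j,\qquad \ell_\pi=\sum_{j\in J}\ell_j,\qquad \beta_\pi=\prod_{j\in J}\frac{\Pr(h_j=\ell_j)}{\Pr(h_j\le\bar h)},$$
and discard clusters of weight zero. The connected components of $\{j:h_j>\bar h\}$, together with their heights, form a random compatible family $\Pi$. Its law is exactly the one in Lemma 5.

Given $\Pi$, the pairs $(Y_j,\eta_j)$ remain independent and CCU. Thus
$$\Psi Y+\delta\eta=V_0+\sum_{\pi\in\Pi}V_\pi\tag{10}$$
with conditionally independent CCU terms. Here $V_\pi$ is the contribution of the subsystems in $J$. Its law depends only on $\pi$, it vanishes outside $O_\pi$, and $\|V_\pi\|_{(p)}\le\lambda_1\ell_\pi^{1/p}$.

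The term $V_0$ comes from the pairs with $h_j\le\bar h$. Each has Euclidean norm at most $3\kappa^2\bar h^{1/p}$. Apply Lemma 1(c) to each pair, and use $\Psi\Psi^\top\le\kappa^2I$ and $\delta\le1$. This gives, conditionally on $\Pi$,
$$V_0\preceq\tau g,\qquad\tau=9\kappa^3\bar h^{1/p}.\tag{11}$$

**Part 3: Cost of planting a cluster.** Let $\nu$ be the law of $Y$. Let $U_\pi$ be uniform on $\prod_{i\in O_\pi}\mathbb B_i$ and independent of $V_\pi$. Let $f_\pi$ be the density of $V_\pi+U_\pi$ with respect to $\bigotimes_{i\in O_\pi}\nu_i$.

Since $|O_\pi|\le\Delta|J|\le\Delta\ell_\pi/\bar h$, for large $\bar h$ we have
$$\|V_\pi+U_\pi\|_{(p)}\le\big(\lambda_1+(\Delta/\bar h)^{1/p}\big)\ell_\pi^{1/p}\le\lambda_2\ell_\pi^{1/p}.$$
The Lebesgue density of this vector is at most $\prod_{i\in O_\pi}\operatorname{vol}(\mathbb B_i)^{-1}$. The density of $\nu_i$ is $e^{-\|y\|_i^p}/(\Gamma(1+n_i/p)\operatorname{vol}\mathbb B_i)$. Therefore
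$$f_\pi\le\bar f_\pi:=(\bar n!)^{|O_\pi|}\exp(\lambda_2^p\ell_\pi).$$

A given subsystem lies in at most $\Delta^{4k}$ connected sets of size $k$, as one sees by traversing a spanning tree. It also lies in at most $\Delta$ of the sets $O_j$. The sum in (6) is thus at most $\Delta\sum_{k\ge1}(\Delta^4\epsilon)^k$, where
$$\epsilon=(2\cdot\bar n!)^\Delta\max_j\frac{\mathbb E\big[e^{\lambda_2^ph_j};\,h_j>\bar h\big]}{\Pr(h_j\le\bar h)}.$$
By (9) with $\lambda_2^p<c<1$, we have $\epsilon\to0$ as $\bar h\to\infty$, at a rate that depends only on the listed parameters. Fix $\bar h$ so large that (6) holds as well.

**Part 4: Comparison.** In the coupling of Lemma 5, the conditional law of $Y$ given $\Pi$ is that of $\sum_\pi V_\pi+W$. Here $W$ collects the $U_\pi$ and the uncovered blocks, and is independent of the $V_\pi$. For each value of $\Pi$, (11) and Lemma 1(b) give
$$V_0+\sum_\pi V_\pi\ \preceq\ \tau g+\sum_\pi V_\pi\ \preceq\ \tau g+\sum_\pi V_\pi+W.$$
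The family $\Pi$ has the same law in (10) and in the coupling. Averaging over it proves (8). ∎

### B. Proof of Theorem 2

Parts 1 and 2 prove existence, Parts 3 and 4 prove nonexistence, and Part 5 proves (7).

**Part 1: Existence for $p>1$.** Let $\rho_p<1$. By Lemma 4(a), there is $q\in(1,p)$ with $\rho_2\le\rho_q<1$. Assumption 1(a) gives $\mathbb E\exp(|\eta_i/b|^q)\le2$ for large $b$. Together with Lemma 4(b), this verifies Assumption 2 with exponent $q$ and $\Delta=M$. Theorem 1 applies.

**Part 2: Existence for $p=1$.** Let $\rho_1<1$. Only finite variance is now available, so we use infinitely divisible bounds.

For a measure $\mu$ with $\int|y|^2d\mu<\infty$, let $\tilde\mu$ be the image of $\mu(dy)\,r^{-2}\mathbf 1_{|r|\le1}dr$ under $(y,r)\mapsto ry$. Let $Y(\mu)$ have the characteristic function
$$\exp\Big(-\int(1-\cos\theta^\top x)\,d\tilde\mu(x)\Big).$$
This vector has finite variance. It is CCU, because replacing $r^{-2}$ by $\min\{r^{-2},k\}$ and restricting $\mu$ to $|y|\ge1/k$ exhibits it as a weak limit of compound Poisson sums with CCU jumps. Adding measures corresponds to adding independent vectors. For a nonempty closed symmetric convex set $\mathcal R$ with gauge $\|\cdot\|_{\mathcal R}$,
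$$\tilde\mu(\mathcal R^c)=2\int(\|y\|_{\mathcal R}-1)_+\,d\mu(y).\tag{12}$$
The integrand is convex in $y$, which is the reason for the choice of $r^{-2}$.

*Comparison.* Suppose that $\tilde\mu(\mathcal R^c)\le\tilde\mu'(\mathcal R^c)$ for all such $\mathcal R$. We claim that $Y(\mu)\preceq Y(\mu')$. For compact $\mathcal R$, $\epsilon>0$ and $s\in[0,1]$, put
$$\varphi_s(x)=\Pr\big(x+Y((1-s)\mu+s\mu')+\epsilon g\in\mathcal R\big).$$
Fourier inversion gives
$$\frac{d}{ds}\varphi_s(0)=\int\big(\varphi_s(0)-\varphi_s(x)\big)\,d(\tilde\mu-\tilde\mu')(x).$$
The integrand is $O(|x|^2)$. By Lemma 1(b), it is a mixture of indicators of complements of nonempty closed symmetric convex sets. The derivative is therefore nonpositive. Exhausting closed sets by compact ones and letting $\epsilon\to0$ proves the claim.

*Bounding the noise.* Choose $r_0>0$ with $r_0^2\ge4\max_i\mathbb E|\eta_i|^2$. Define $\mu_{0,i}=2\sum_{l=1}^{n_i}\operatorname{Law}(2\sqrt{n_i}\,|\eta_i|\,e_l)$. We claim that
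$$\eta_i\preceq Y(\mu_{0,i})+2r_0g.\tag{13}$$
By Lemma 1(b), for each $\mathcal R\ne\mathbb R^{n_i}$ it suffices to compare $\eta_i$ with one of the two summands. If $\mathcal R$ does not contain the ball of radius $r_0$, use Lemma 1(c).

Otherwise $\mathcal R$ has inradius $t\ge r_0$ and lies in a slab $|\theta^\top x|\le t$ with $|\theta|=1$. Then $\Pr(\eta_i\notin\mathcal R)\le P:=\Pr(|\eta_i|>t)\le1/4$. Some $|\theta_l|$ is at least $n_i^{-1/2}$, so by (12) the jumps of $Y(\mu_{0,i})$ outside the slab have intensity at least $4P$. Given that there is such a jump, the sum of all jumps but the first such one is independent of it and symmetric. Hence
$$\Pr\big(Y(\mu_{0,i})\notin\mathcal R\big)\ge\tfrac12(1-e^{-4P})\ge P.$$
This proves (13). Placing $\mu_{0,i}$ in block $i$ and summing gives a finite measure $\mu_0$ with $\eta\preceq Y(\mu_0)+2r_0g$.

*Propagation.* Choose local norms with $\|\Psi x\|_{(1)}\le\lambda\|x\|_{(1)}$, where $\lambda<1$. For $y$ supported in one block, write $\Psi y=\sum_iy^i$, with $y^i$ supported in block $i$. Let the Markov kernel $\mathsf K$ send $y$ to $y^i/\omega_i$ with probability $\omega_i=\|y^i\|_{(1)}/\|\Psi y\|_{(1)}$, and to $0$ if $\Psi y=0$. The image lies in one block, has mean $\Psi y$, and has norm at most $\lambda\|y\|_{(1)}$.

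Thus $\mu=\sum_{k\ge0}\mu_0\mathsf K^k$ has a finite second moment, and $Y(\mu)$ has independent blocks. The vector $\Psi Y(\mu)$ corresponds to the image of $\mu$ under $\Psi$. Jensen's inequality in (12) and the comparison above give $\Psi Y(\mu)\preceq Y(\mu\mathsf K)$. Since $\mu\mathsf K+\mu_0=\mu$,
$$\Psi Y(\mu)+\eta\preceq Y(\mu)+2r_0g.$$
As $\rho_2\le\rho_1<1$, Lemmas 4(b) and 2 complete the construction.

**Part 3: Necessity in the light-tailed directions.** Let $X$ be an invariant independent bound. Then $\Psi X\preceq X$ and $\xi(k_0)\preceq X$.

If $p=2$, the covariance $S$ of $X$ is block diagonal and positive definite, with $\Psi S\Psi^\top\le S$. Hence $\rho_2\le1$. Assume from now on that $p<2$.

Define
$$\Lambda_i(\theta)=\log\mathbb Ee^{\theta^\top X_i}=\log\mathbb E\cosh(\theta^\top X_i)\in[0,\infty],$$
and $\Lambda(\theta)=\sum_i\Lambda_i(\theta_i)$. Independence and Lemma 1(a) give
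$$\Lambda(\Psi^\top\theta)\le\Lambda(\theta).\tag{14}$$
Let $\mathcal U_i$ be the subspace of those $\theta$ with $\Lambda_i(s\theta)<\infty$ for all real $s$. By (14), $\mathcal U=\prod_i\mathcal U_i$ is $\Psi^\top$-invariant. Thus $\mathcal E=\prod_i\mathcal E_i$, with $\mathcal E_i=\mathcal U_i^\perp$, is $\Psi$-invariant. By Lemma 4(a) and (d), it suffices to prove
$$\rho_p(\Psi_{\mathcal U})\le1\quad\text{and}\quad\rho_1(\Psi_{\mathcal E})\le1,$$
where a zero-dimensional part is omitted.

For $x\in\mathcal U_i$, let $\Phi_i(x)=\sup_{\theta\in\mathcal U_i}(\theta^\top x-\Lambda_i(\theta))$. This function is even, convex and zero at the origin. It tends to infinity because $\Lambda_i$ is bounded on the unit ball of $\mathcal U_i$. By (14), $\Phi=\sum_i\Phi_i$ satisfies
$$\Phi(\Psi_{\mathcal U}x)\le\sup_{\theta\in\mathcal U}\big((\Psi^\top\theta)^\top x-\Lambda(\Psi^\top\theta)\big)\le\Phi(x).$$

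Let $p<s<q\le2$. Assumption 1(b) and $\xi(k_0)\preceq X$ give a $t_0$ such that
$$\Lambda_i(\theta)\ge t|\theta|-t^s-\log2\quad\text{for all }\theta\text{ and all }t\ge t_0.$$
Hence $\Phi_i(x)\le\max\{|x|,t_0\}^s+\log2$. Lemma 3 gives $\rho_q(\Psi_{\mathcal U})\le1$. Letting $q\downarrow p$ gives $\rho_p(\Psi_{\mathcal U})\le1$.

**Part 4: Necessity in the remaining directions.** Suppose that $\rho:=\rho_1(\Psi_{\mathcal E})>\rho'>1$. Take the seminorms (5) for $\Psi_{\mathcal E}$, extend them by orthogonal projection onto $\mathcal E_i$, and put $N(x)=\sum_iN_i(x_i)$.

Let $\mathsf A_i=N_i(X_i)$, and let $\mathsf D_i$ be the length of the projection of $X_i$ onto $\mathcal U_i$. Each $\mathsf D_i$ has all exponential moments. A nonzero $N_j$ dominates $|\theta^\top\cdot|$ for some nonzero $\theta\in\mathcal E_j$, so
$$s_0:=\sup\{s\ge0:\ \mathbb Ee^{s\mathsf A_i}<\infty\text{ for all }i\}<\infty.$$
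By (5) and the triangle inequality, there is a constant $c_1$ such that, for every $j$,
$$N(\Psi X)\ge\rho\mathsf A_j-\rho\sum_{l\ne j}\mathsf A_l-c_1\sum_l\mathsf D_l.\tag{15}$$

Fix $\epsilon>0$ with $(1-\epsilon)\rho'>1+\epsilon$. Choose $c_2>0$ so that, with probability at least $1-\epsilon$, all $\mathsf A_l$ and $\mathsf D_l$ are at most $c_2$. For $c_3>c_2$, consider the disjoint events
$$\big\{\mathsf A_j>c_3(1+\mathsf D_j)\big\}\cap\big\{\mathsf A_l,\mathsf D_l\le c_2\text{ for all }l\ne j\big\},\qquad j\in\mathcal M.$$
If $c_3$ is large, (15) gives $N(\Psi X)\ge\rho'\mathsf A_j$ on the $j$-th event. Let $\phi\ge0$ be continuous, increasing and of at most exponential growth. Lemma 1(a) and independence give
$$\mathbb E\phi\Big(\sum_i\mathsf A_i\Big)\ge\mathbb E\phi(N(\Psi X))\ge(1-\epsilon)\sum_j\Big[\mathbb E\phi(\rho'\mathsf A_j)-\mathbb E\phi\big(\rho'c_3(1+\mathsf D_j)\big)\Big].\tag{16}$$

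If $s_0>0$, take $\phi(t)=e^{st}$ with $s_0/\rho'<s<s_0$. The left side of (16) is finite and the right side is infinite, a contradiction.

If $s_0=0$, we use a truncated exponential, in the spirit of [18]. For each $s\in(0,1)$, continuity gives a $T$ with
$$\prod_i\mathbb Ee^{s\min\{\mathsf A_i,T\}}=1+\epsilon.$$
Take $\phi(t)=te^{s\min\{t,T\}}$ and put $F_s=\sum_j\mathbb E\phi(\mathsf A_j)<\infty$.

Since $\min\{\cdot,T\}$ is subadditive and the $\mathsf A_i$ are independent, the left side of (16) is at most $(1+\epsilon)F_s$. Since $\phi(\rho't)\ge\rho'\phi(t)$ and $\phi(t)\le te^t$, the right side is at least $(1-\epsilon)\rho'F_s-c_4$, with $c_4$ independent of $s$. Thus $F_s$ is bounded in $s$. However, $ue^u\ge e^u-1$ gives
$$sF_s\ge\sum_j\big(\mathbb Ee^{s\min\{\mathsf A_j,T\}}-1\big)\ge\log(1+\epsilon),$$
so $F_s\to\infty$ as $s\to0$. This contradiction proves $\rho_1(\Psi_{\mathcal E})\le1$, and hence $\rho_p(\Psi)\le1$.

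**Part 5: Growth rate.** For $s\ge1$, Assumption 1 also holds for $\Psi/s$. Indeed, by Lemma 1(b), the error of that system at time $k_0$ bounds $s^{-k_0}\xi(k_0)$ in the order $\preceq$.

Let $s>\max\{1,\rho_p(\Psi)\}$. Parts 1 and 2 give an invariant independent bound $X$ for $\Psi/s$. Then
$$\Psi(s^kX)+\eta\preceq s^k(\Psi X+s\eta)\preceq s^{k+1}X,$$
so $s^kX$ is a tube with growth rate $s$. This proves "$\le$" in (7).

Conversely, let a tube have finite growth rate $r$. We have $\eta\preceq X(k)$ for $k\ge1$ and $\mathbb E|\eta|^2>0$, so $r\ge1$. For $s>r$, the sum
$$X=\sum_{k\ge1}s^{1-k}X(k)$$
of independent terms converges in mean square and has independent CCU blocks. Comparing term by term and passing to the limit gives
$$(\Psi/s)X+\eta\preceq X(1)+\sum_{k\ge1}s^{-k}X(k+1)=X.$$
Parts 3 and 4, applied to $\Psi/s$, give $\rho_p(\Psi)\le s$. Letting $s\downarrow r$ proves "$\ge$" in (7). ∎

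## References

[1] L. Hewing and M. N. Zeilinger, "Stochastic model predictive control for linear systems using probabilistic reachable sets," *Proc. CDC*, 2018.

[2] C. Mark and S. Liu, "A stochastic output-feedback MPC scheme for distributed systems," *Proc. ACC*, 2020, arXiv:2001.10838.

[3] M. Farina, L. Giulioni, and R. Scattolini, "Distributed predictive control of stochastic linear systems with chance constraints," *Proc. ACC*, 2016.

[4] C. Mark and S. Liu, "Stochastic model predictive control for tracking of distributed linear systems with additive uncertainty," *Proc. ECC*, 2021.

[5] Y. Ao et al., "Stochastic model predictive control for sub-Gaussian noise," arXiv:2503.08795.

[6] M. Kanter, "Unimodality and dominance for symmetric random vectors," *Trans. Amer. Math. Soc.*, vol. 229, 1977.

[7] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588.

[8] W. Bednorz, R. Martynek, and R. Meller, "Sudakov minoration for weighted Orlicz balls," arXiv:2609.19908.

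[9] J.-M. Coron, G. Bastin, and B. d'Andréa-Novel, "Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems," *SIAM J. Control Optim.*, vol. 47, 2008.

[10] A. Hayat, J. Li, and Z. Zhou, "Boundary stability of nonlinear hyperbolic systems in different norms," preprint.

[11] V. Yu. Protasov, "The generalized joint spectral radius. A geometric approach," *Izv. Math.*, vol. 61, 1997.

[12] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*, Academic Press, 1988.

[13] R. Latała and K. Oleszkiewicz, "Gaussian measures of dilatations of convex symmetric sets," *Ann. Probab.*, vol. 27, 1999.

[14] S. Muntwiler, K. P. Wabersich, R. Miklos, and M. N. Zeilinger, "LQG for constrained linear systems: Indirect feedback stochastic MPC with Kalman filtering," arXiv:2212.00351.

[15] J. Marcinkiewicz and A. Zygmund, "Quelques inégalités pour les opérations linéaires," *Fund. Math.*, vol. 32, 1939.

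[16] C. Gruber and H. Kunz, "General properties of polymer systems," *Comm. Math. Phys.*, vol. 22, 1971.

[17] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

[18] S. Foss and D. Korshunov, "Lower limits and equivalences for convolution tails," *Ann. Probab.*, vol. 35, 2007.
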